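# A sharp limit for threshold scheduling in remote state estimation when the eavesdropper's link has memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Leong and Quevedo schedule a smart sensor by a transmission threshold, and use bisection to find the smallest threshold that keeps an eavesdropper's estimation error above a prescribed level. Their method rests on a monotonicity theorem for i.i.d. links. We study how far it extends when the legitimate link remains i.i.d. and the eavesdropper's link is a stationary on–off Markov chain with nonnegative correlation. The eavesdropper's error is nondecreasing in the threshold, for all stable and marginally stable plants and all such correlations, if and only if the interception probability is at most one half. In this range bisection solves the design problem in polynomial time, up to a constraint tolerance given in binary. For every interception probability above one half, there are stable plants and correlations for which bisection loses an arbitrarily large factor in the legitimate error. In that range, with fixed rational reception probabilities and with the plant and correlation as input, the design problem is NP-hard to approximate within any constant factor.

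## 1 Introduction

A wireless sensor that reports to a remote estimator can also be heard by other receivers. One inexpensive defence is to transmit less often. This raises the error of the legitimate estimator too, so the schedule has to balance accuracy against confidentiality.

For unstable systems, Tsiamis, Gatsis and Pappas [2] showed that random withholding can make the eavesdropper's expected error diverge while the user's stays bounded, provided the user has the better link. Leong, Quevedo, Dolz and Dey [3] removed this comparison between the links by using a threshold policy. For stable systems the eavesdropper's error is bounded under every schedule. One may then encode the packets [4, 5], or ask the schedule to hold that error above a finite level.

Lu, Leong and Quevedo [1] took the second route. For independent i.i.d. links, they proved that the time since the last interception is stochastically increasing in the threshold. The feasible thresholds therefore form a half-line for every plant, and bisection finds the best one.

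Wireless links often have memory, for which the simplest model is Gilbert's two-state chain [6]. Secrecy over Markov links was studied in [7, 8], with the aim of making the eavesdropper's error unbounded. Monotonicity of value functions for scheduling over hidden Markov channels, without an eavesdropper, was recently proved in [9]. To our knowledge, it has not been determined whether the monotonicity theorem of [1], or the tractability that it provides, survives memory in the eavesdropper's link.

We answer both questions for a Gilbert link with interception probability $\lambda_e$ and correlation $\mu\in[0,1)$, keeping the legitimate link i.i.d. The answer changes at $\lambda_e=1/2$, whatever the quality of the legitimate link.

- If $\lambda_e\le1/2$, monotonicity holds for every $\mu$ and every stable or marginally stable plant. Bisection then runs in polynomial time and needs no truncation horizon.
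- If $\lambda_e>1/2$, monotonicity fails for some $\mu$ and some stable plant, and bisection can be arbitrarily far from optimal. With the plant, $\mu$ and a tolerance given in binary, no polynomial-time algorithm guarantees a constant factor unless P = NP.
- For every fixed $\mu>0$, monotonicity fails for some stable plant once $\lambda_e$ is close to one. Thus the case $\mu=0$ of [1] is the only one in $[0,1)$ in which it holds for all plants and all $\lambda_e$.

The positive result comes from an identity between renewal generating functions. For the negative results we construct a plant whose eavesdropper error has a very flat local maximum in the threshold. We then encode a Boolean formula on this plateau with the Chinese remainder device of Stockmeyer and Meyer [10], which Blondel and Portier [11] applied to linear recurrences.

Section 2 states the model. Section 3 treats the eavesdropper's error and its monotonicity, and Section 4 treats the optimization problem. Section 5 gives an example and Section 6 concludes. The longer proofs are in the appendices.

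*Notations:* $X^\top$, $\operatorname{tr}X$, $\rho(X)$ and $\|X\|_F$ denote transpose, trace, spectral radius and Frobenius norm. For power series, $a\succeq b$ means that $a-b$ has nonnegative coefficients. We write $u^+=\max(u,0)$.

## 2 Problem formulation

### 2.1 System model

A *plant* is a system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent white Gaussian noises of covariances $Q>0$ and $R>0$, with $(A,C)$ detectable and $\rho(A)\le1$. It is *stable* if $\rho(A)<1$.

The sensor transmits the estimate of a steady-state Kalman filter with posterior error covariance $\bar P$. Let $f(X)=AXA^\top+Q$. As in [1, 3], a receiver whose latest packet is $n$ steps old has mean square error $c(n)=\operatorname{tr}f^n(\bar P)$. With $\Delta=f(\bar P)-\bar P\ge0$, the increments of $c$ are
$$d_j=c(j+1)-c(j)=\operatorname{tr}\big(A^j\Delta (A^\top)^j\big)\ge0. \tag{1}$$

Each transmission reaches the legitimate estimator independently with probability $\lambda\in(0,1]$. The eavesdropper intercepts a transmission at time $k$ exactly when $\xi_k=1$. Here $(\xi_k)$ is a stationary Markov chain on $\{0,1\}$, independent of the plant and the legitimate link. It has $\mathbb P(\xi_k=1)=\lambda_e\in(0,1)$ and lag-one correlation $\mu\in[0,1)$. With $p=1-\lambda_e$,
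$$s_j:=\mathbb P(\xi_{k+j}=0\mid\xi_k=0)=p+\lambda_e\mu^j,\qquad j\ge1. \tag{2}$$
The model of [1] is the case $\mu=0$.

### 2.2 Problem of interest

Let $n_k$ and $n_k^e$ be the ages of the latest packets at the estimator and at the eavesdropper. The policy with integer threshold $t\ge0$ transmits at time $k$ if and only if $n_{k-1}\ge t$. Throughout, we put
$$T=t+1,\qquad m=1+\lambda t.$$
The gaps between transmissions are i.i.d. They equal $1$ with probability $1-\lambda$ and $T$ with probability $\lambda$, so their mean is $m$.

Let $S_t^u(n)=\mathbb P(n_k\ge n)$ and $S_t(n)=\mathbb P(n_k^e\ge n)$ in the stationary regime. The mean errors are
$$J(t)=c(0)+\sum_{j\ge0}d_jS^u_t(j+1),\qquad J_e(t)=c(0)+\sum_{j\ge0}d_jS_t(j+1). \tag{3}$$
These are also the long-run averages used in [1], since $c$ grows at most polynomially and the age tails decay geometrically, uniformly in time. By [1, Section 2.2], $J$ is nondecreasing and
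$$S_t^u(n)=1-\lambda n/m\quad(n\le t),\qquad S^u_t(n)=(1-\lambda)^{n-t}/m\quad(n\ge t). \tag{4}$$

**Problem 1.** Minimize $J(t)$ subject to $J_e(t)\ge b$.

When the problem is feasible, $t^\star=\min\{t:J_e(t)\ge b\}$ is optimal. To discuss running time we use a finite-precision version, in which rational $\lambda,\lambda_e$ and a factor $\Gamma\ge1$ are fixed.

**Problem 2.** The input consists of a rational plant together with its rational covariance $\bar P$, rationals $\mu$, $b$ and $\varepsilon>0$, and an integer $t_{\max}$ with $J_e(t_{\max})\ge b$, all in binary. Find $t$ such that
$$J_e(t)\ge b-\varepsilon\qquad\text{and}\qquad J(t)\le\Gamma J(t^\star).$$

Both $\bar P$ and $t_{\max}$ are also supplied to Algorithm 1 of [1].

## 3 Distribution and monotonicity of the error at the eavesdropper

We begin with a closed form for $\hat S_t(z)=\sum_{j\ge0}S_t(j+1)z^j$, obtained by a standard renewal decomposition [12]. Define
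$$g(z)=(1-\lambda)z+\lambda z^T,\qquad H(z)=\frac{1-g(z)}{1-z}=1+\lambda(z+\dots+z^t),$$
$$N(z)=\frac{1-H(z)/m}{1-z}=\frac\lambda m\sum_{j=0}^t(t-j)z^j,$$
$$F(z)=(1-\lambda)s_1z+\lambda s_Tz^T=p\,g(z)+\lambda_eg(\mu z),\qquad V=\frac1{1-F}.$$

**Lemma 1.** *The series $\hat S_t$ has radius of convergence greater than one, and*
$$\hat S_t=N+\frac pmH^2V. \tag{5}$$
*Equivalently, with $G_t(z)=\mathbb E z^{n^e_k}$,*
$$\hat S_t=\frac{1-G_t}{1-z},\qquad G_t=\frac{Y}{m(1-z)},\qquad Y=\lambda_e\big(1-g(z)\big)\big(1-g(\mu z)\big)V. \tag{6}$$
*For $z\in[0,1)$ and $h_t=H/m$,*
$$\frac1{G_t(z)}=\frac1{h_t(z)}+\frac p{\lambda_e}\cdot\frac{1-z}{(1-\mu z)\,h_t(\mu z)}. \tag{7}$$

*Proof.* The number $S_t(n)$ is the probability that a window of $n$ slots contains no interception. The coefficient $H_i$ is the probability that a gap exceeds $i$. So the first transmission occurs after exactly $i$ empty slots with probability $H_i/m$, and windows without transmissions contribute $N$.

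In any other window, the first transmission is missed with probability $p$. Each further gap of length $j$ that ends in a miss contributes its probability times $s_j$. Summing over sequences of gaps gives $V$, and the empty slots at the end give another factor $H$. This proves (5). The radius exceeds one because $F(1)<1$.

Equations (6) and (7) follow from $1-F=p(1-g(z))+\lambda_e(1-g(\mu z))$ and $1-g=(1-z)H$. ∎

**Theorem 1.** *Let $\lambda\in(0,1]$ and $\mu\in[0,1)$.*

*(I) If $\lambda_e\le1/2$ or $\mu=0$, then $S_t(n)$ is nondecreasing in $t$ for every $n$. Hence $J_e$ is nondecreasing for every plant.*

*(II) If $A$ is normal, then $J_e$ is nondecreasing for every $\lambda_e$.*

The proof is in Appendix A. The case $\mu=0$ is the theorem of [1, Section 3].

For the converse we need plants with prescribed error growth. Call a sequence *realizable* if it has the form $|WB^jv|^2$, for real matrices $W,B$ with $\rho(B)<1$ and a vector $v$. Sums of realizable sequences are realizable, by taking block-diagonal matrices.

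**Lemma 2.** *For every realizable sequence and every $\epsilon>0$, there is a stable plant with*
$$\Big|c(n)-\sum_{j<n}|WB^jv|^2\Big|\le\epsilon\quad\text{for all }n.$$
*Given rational $B,W,v,\epsilon$ and a rational bound $\beta\ge\sum_j\|B^j\|_F^2$, the plant and $\bar P$ are rational and computable in polynomial time.*

*Proof.* For $0<\zeta\le1$ put
$$A=\begin{pmatrix}B&0\\ \zeta^{-1}WB&0\end{pmatrix},\qquad q=\begin{pmatrix}\zeta v\\ Wv\end{pmatrix},\qquad Q=qq^\top+2\zeta^3I,\qquad \bar P=\zeta^3I.$$
Let $C=I$ and $R=(\bar P^{-1}-f(\bar P)^{-1})^{-1}$. Since $f(\bar P)>\bar P$, we have $R>0$, and $\bar P$ solves the posterior Riccati equation. Moreover $A^jq=(\zeta B^jv,WB^jv)$ and
$$c(n)=\zeta^3\|A^n\|_F^2+\sum_{j<n}\big(|A^jq|^2+2\zeta^3\|A^j\|_F^2\big).$$
The error is therefore at most $\zeta\big(\beta|v|^2+2\dim A+2\beta(1+\|W\|_F^2)\big)$. Choose $\zeta$ accordingly. ∎

**Theorem 2.** *Fix $\lambda\in(0,1]$ and $\Gamma\ge1$.*

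*(I) For every $\lambda_e\in(1/2,1)$ there are $\mu\in(0,1)$, a stable plant and thresholds $0<t<t'$ such that*
$$J_e(t)>\max\{J_e(0),J_e(t')\},\qquad J(t')>\Gamma J(t).$$

*(II) For every $\mu\in(0,1)$ and all $\lambda_e$ sufficiently close to one, there are a stable plant and thresholds $t<t'$ with $J_e(t)>\Gamma J_e(t')$.*

The proof is in Appendix C and uses the scaling limit of Appendix B. In part (I), raising the threshold helps the eavesdropper while multiplying the legitimate error by more than $\Gamma$.

## 4 Optimization algorithm and its limits

By *bisection* we mean the search in [1, Algorithm 1], applied to $J_e$. It keeps an infeasible lower end and a feasible upper end, and repeatedly replaces one of them by their midpoint, rounded up. It returns the upper end once the two are adjacent.

**Theorem 3.** *If $\lambda_e\le1/2$, then Problem 2 with $\Gamma=1$ is solvable in polynomial time. The same holds for every $\lambda_e$ on inputs with $\mu=0$ or with $A$ normal.*

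The algorithm is bisection with $J_e$ evaluated through (5); see Appendix D. Above one half, bisection has no guarantee even with exact evaluations.

**Corollary 1.** *For all $\lambda\in(0,1]$, $\lambda_e\in(1/2,1)$ and $\Gamma\ge1$, there are $\mu$, a stable plant, a level $b$ and a valid initial interval for which the output $t^\circ$ of bisection satisfies $J(t^\circ)>\Gamma J(t^\star)$.*

*Proof.* Take the instance of Theorem 2(I), with $b$ strictly between $\max\{J_e(0),J_e(t')\}$ and $J_e(t)$. All large thresholds are feasible, because $J_e$ tends to $\sup_nc(n)>b$. Start from $[0,2^it']$ with $i$ large. The upper end is halved until an infeasible midpoint is met, which happens at $t'$ at the latest. Thus $t^\circ>t'$, whereas $t^\star\le t$. ∎

Unless P = NP, no other efficient algorithm avoids this loss.

**Theorem 4.** *Fix rationals $\lambda\in(0,1]$ and $\lambda_e\in(1/2,1)$, and any $\Gamma\ge1$. Then Problem 2 is NP-hard, even for stable plants.*

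The reduction is in Appendix E.

**Remark 1.** In the hard instances, $1-\mu$ and $\varepsilon$ are exponentially small and $t_{\max}$ is exponentially large. Large thresholds are unavoidable, since a scan of $0,\dots,t_{\max}$ solves the problem. Theorem 3 permits exactly the same inputs, so the change in complexity is due to $\lambda_e$ alone.

## 5 Numerical example

Let $\lambda=1$, $\lambda_e=0.99$ and $\mu=1/2$. Lemma 2, with $B$ a nilpotent shift, gives stable plants whose error is arbitrarily close to
$$c(n)=\mathbf 1\{n\ge5\}+10^6\cdot\mathbf 1\{n\ge18\}.$$
By (5), $S_t(n)$ interpolates linearly between the value $1$ at $n=0$ and the values $ps_T^{i-1}$ at $n=iT$. For this $c$ we obtain the following rounded values.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $J_e(t)$ | 0.09 | 0.19 | 0.43 | 2.00 | 7.13 | 6.66 | 78.1 | 104.9 | 119.8 |
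| $J(t)$ | 0 | 0 | 0 | 0 | 0 | 1/6 | 2/7 | 3/8 | 4/9 |

For $b=7$ the optimum is $t^\star=4$. Bisection on $[0,10]$ tests $5,8,7,6$ and returns $6$. Its legitimate error is close to $2/7$, while the optimal error can be made arbitrarily small.

## 6 Conclusion

For an on–off Markov eavesdropper link, one half is the largest interception probability at which the method of [1] works for all plants and all nonnegative correlations. Unless P = NP, it is also the boundary of polynomial-time solvability for Problem 2. The counterexamples require non-normal dynamics. We have not determined the exact monotonicity region for a fixed $\mu>0$, and we have not treated memory in the legitimate link.

## Appendix A. Proof of Theorem 1

**(I)** Fix $t$, and let primes denote quantities for the threshold $t+1$. Put $\bar s_j=1-s_j$, $s=s_T$, $\bar s=\bar s_T$ and $\delta=s_T-s_{T+1}\ge0$. We first show that
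$$T\delta\le s\bar s,\qquad \delta\le s\bar s_1. \tag{8}$$
If $\mu=0$, then $\delta=0$. If $\lambda_e\le1/2$, then $s\ge(1+\mu^T)/2$, and the AM–GM inequality gives
$$s\bar s\ge\frac{\lambda_e}2(1-\mu^{2T})=\frac{\lambda_e(1-\mu)}2\sum_{i=0}^{2T-1}\mu^i\ge\lambda_e(1-\mu)T\mu^{T-1/2}\ge T\delta.$$
The second inequality in (8) follows from $\bar s\le T\bar s_1$.

Define
$$K=g-F=(1-\lambda)\bar s_1z+\lambda\bar sz^T,\qquad \psi=HV,\qquad \phi=KV.$$
These series have nonnegative coefficients and satisfy
$$(1-z)\psi=1-\phi,\qquad \psi K=\phi H. \tag{9}$$
In particular, the coefficients of $\psi$ are nonincreasing and lie in $[0,1]$. The same holds for $\psi'$.

By (5) and (9), $\hat S_t=\lambda_eN+p\Phi$, where $\Phi=(1-H\phi/m)/(1-z)$. Each coefficient $\lambda(t-j)^+/(1+\lambda t)$ of $N$ is nondecreasing in $t$. It remains to prove $\Phi'\succeq\Phi$.

Let $L=(H-mz^T)/(1-z)=\sum_{j=0}^t(1+\lambda j)z^j$. We claim that
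$$\frac{mm'}\lambda(\Phi'-\Phi)=\phi L+mz^T\psi'\big[\phi+\psi(\bar s-\bar s_{T+1}z)\big]. \tag{10}$$
Multiply the right side by $\lambda(1-z)$, and use (9) and $K-K'=\lambda z^T(\bar s-\bar s_{T+1}z)$. The result is
$$\lambda\phi H-m\lambda z^T\phi\phi'+m\big[(1-\phi')\phi H-(1-\phi)\phi'H'\big].$$
Since $H'=H+\lambda z^T$ and $m'=m+\lambda$, this equals $m'H\phi-mH'\phi'$. This proves (10).

By (9), the bracket in (10) is $\bar s+s\phi-\delta z\psi=\bar s+V(sK-\delta zH)$. Also, by (8),
$$sK-\delta zH=(1-\lambda)(s\bar s_1-\delta)z+\lambda X\succeq\lambda X,$$
where $X=s\bar sz^T-\delta(z+\dots+z^T)$. Since $\phi L\succeq\lambda\bar sz^TVL$, the right side of (10) dominates
$$\lambda z^TV\,(\bar sL+m\psi'X).$$

Consider the coefficient of $z^n$ in the last factor. For $n\ge T$, monotonicity of the coefficients of $\psi'$ gives
$$m\Big(s\bar s\,\psi'_{n-T}-\delta\sum_{i=1}^T\psi'_{n-i}\Big)\ge m(s\bar s-T\delta)\psi'_{n-T}\ge0.$$
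For $n\le t$, the coefficient is at least
$$\bar s(1+\lambda n)-m\delta n\ge\delta\big[T(1+\lambda n)-(1+\lambda t)n\big]=\delta(T-n+\lambda n)\ge0.$$
Hence $\Phi'\succeq\Phi$. The claim for $J_e$ follows from (1) and (3).

**(II)** For $z\in[0,1)$, $h_t(z)$ is a weighted mean of $1,z,\dots,z^t$. Passing to $t+1$ adds a term no larger than any of these, so $h_t(z)$ is nonincreasing in $t$. By (6) and (7), $\hat S_t(z)$ is nondecreasing in $t$. By continuity this also holds at $z=1$.

If $A$ is normal, then $d_j=\operatorname{tr}(\Delta(A^\top A)^j)=\sum_i\alpha_iz_i^j$ with $\alpha_i\ge0$ and $z_i\in[0,1]$. Thus $J_e(t)=c(0)+\sum_i\alpha_i\hat S_t(z_i)$ is nondecreasing. ∎

## Appendix B. A scaling limit with a flat maximum

From now on, $x$ and $y$ denote a threshold and an age, measured in units of the link's correlation time. In this appendix primes denote derivatives.

Put $s(x)=p+\lambda_ee^{-x}$. For $x>0$, let $\mathcal S(x,\cdot)$ be the piecewise linear function with value $1$ at $0$ and value $ps(x)^{i-1}$ at $ix$, $i\ge1$. Put $\mathcal S(0,y)=pe^{-\lambda_ey}$. Then $\mathcal S$ is continuous on $[0,\infty)\times(0,\infty)$, with values in $[0,1]$.

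A *profile* is a function $d(y)=e^{-y}q(e^{-y})$ with $q\in C^\infty[0,1]$. We use the norm $\|d\|=\|q\|_{C^2}$, and call $d$ *positive* if $q>0$ on $[0,1]$. Every smooth function with compact support in $(0,\infty)$ is a profile. Define
$$\mathcal E_d(x)=\int_0^\infty d(y)\mathcal S(x,y)\,dy,\qquad \mathcal L_d(x)=\int_0^xd(y)\Big(1-\frac yx\Big)dy.$$

For $x>0$ we have $\mathcal S(x,y)=\sum_{i\ge1}a_i(x)(ix-y)^+$, where the jumps in slope are
$$a_1(x)=\frac{\lambda_e(\lambda_e+pe^{-x})}x,\qquad a_i(x)=\frac{p\,s(x)^{i-2}(1-s(x))^2}x\quad(i\ge2).$$
Note that $\sum_{i\ge2}a_i(x)=p(1-s(x))/x\le1$. If $D''=d$ and $D(0)=D'(0)=0$, then
$$\mathcal E_d(x)=\sum_{i\ge1}a_i(x)D(ix),\qquad \mathcal L_d(x)=D(x)/x. \tag{11}$$

On a compact interval $I\subset(0,\infty)$, the $a_i$ and their derivatives decay geometrically in $i$. Hence $\mathcal E_d$ is smooth there, and $\|\mathcal E_d\|_{C^4(I)}\le C_I\|d\|$. Also $|\mathcal E_d|,|\mathcal L_d|\le\|d\|$ everywhere, and $\mathcal E_d$ is continuous at $0$.

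**Lemma 3.** *Let $\lambda_e>1/2$ and $\Gamma\ge1$. There are rationals $0<x_0<x_1<x_2<x_3$, a compact interval $I\subset(0,x_1)$ with $x_0$ in its interior, and a profile*
$$d(y)=e^{-y}r(e^{-y})^2+\sum_{i=1}^3\theta_ie^{-k_iy},$$
*with $r$ a rational polynomial, $\theta_i>0$ and integers $k_i\ge1$, such that:*

*(a) $\mathcal E_d'(x_0)=\mathcal E_d''(x_0)=\mathcal E_d'''(x_0)=0$, and these three linear equations in $(\theta_1,\theta_2,\theta_3)$ have a nonsingular matrix;*

*(b) $\mathcal E_d^{(4)}<0$ on $I$, and $\mathcal E_d<\mathcal E_d(x_0)$ on $[0,x_2]\setminus\operatorname{int}I$;*

*(c) $\mathcal L_d(x_2)>\Gamma\mathcal L_d(x_1)$ and $\mathcal E_d(x_3)>\mathcal E_d(x_0)$.*

*Proof.* **Step 1: an interior maximum.** As $x\to0$,
$$-xs'(x)-s(x)(1-s(x))=\lambda_e\big(\lambda_e-\tfrac12\big)x^2+O(x^3).$$
Choose a rational $x_2>0$ at which this expression is positive. For $y_0=ix_2$ with $i\ge2$, the left derivative of $\mathcal S(\cdot,y_0)$ at $x_2$ is
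$$ps^{i-2}\big[(i-1)s'+i\,s(1-s)/x_2\big],$$
with $s$ and $s'$ evaluated at $x_2$. Fix $i$ so large that this is negative.

By convexity $s(x)\ge e^{-\lambda_ex}$, so $\mathcal S(x_2,y_0)>\mathcal S(0,y_0)$. Hence there are $0<a<x_1<x_2$, with $x_1$ rational, such that $\mathcal S(a,y_0)$ exceeds the maximum of $\mathcal S(\cdot,y_0)$ on $Z=\{0\}\cup[x_1,x_2]$.

Take $d=\varphi_1+\epsilon_1\varphi_2+\epsilon_2e^{-y}$, where $\varphi_1,\varphi_2$ are smooth probability densities. The first is supported sufficiently close to $y_0$, and the second in $(x_1,x_2)$. For $0<\epsilon_2\ll\epsilon_1\ll1$, this profile is positive and satisfies
$$\mathcal E_d(a)>\max_Z\mathcal E_d,\qquad \mathcal L_d(x_2)>\Gamma\mathcal L_d(x_1).$$
Let $x_0\in(0,x_1)$ be the smallest maximizer of $\mathcal E_d$ on $[0,x_2]$.

**Step 2: flattening.** Let $w$ be smooth, with support in $(4x_0/5,\min\{6x_0/5,x_1\})$. Replace $d$ by $d+(w/a_1)''$. By (11), this has three effects.

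- It adds exactly $w$ to $\mathcal E_d$ on $(3x_0/5,\infty)$.
- It changes $\mathcal E_d$ by at most $\sup|w/a_1|$ on $[0,3x_0/5]$.
- It leaves $\mathcal L_d(x_1)$ and $\mathcal L_d(x_2)$ unchanged.

First take $w$ to be a small nonnegative bump with a unique maximum at $x_0$. Then $d$ stays positive, and $x_0$ becomes the unique maximizer on $[0,x_2]$.

For this new profile put
$$v(x)=\frac{\mathcal E_d(x_0)-(x-x_0)^4-\mathcal E_d(x)}{a_1(x)}.$$
Then $v(x_0)=v'(x_0)=0$ and $v''(x_0)\ge0$. Let $\beta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set $\beta(x)=\beta_0\big(\epsilon\ln(|x-x_0|/\epsilon)\big)$.

The cutoff $\beta$ equals $1$ near $x_0$ and vanishes for $|x-x_0|\ge\epsilon$. It satisfies $\beta^{(l)}(x)=O(\epsilon|x-x_0|^{-l})$ for $l=1,2$. Consequently
$$(\beta v)''=\beta v''+2\beta'v'+\beta''v\ge-O(\epsilon).$$
For small $\epsilon$, the modification with $w=a_1\beta v$ therefore keeps $d$ positive. On $(3x_0/5,x_2]$ it replaces $\mathcal E_d$ by
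$$(1-\beta)\mathcal E_d+\beta\big(\mathcal E_d(x_0)-(x-x_0)^4\big),$$
and on $[0,3x_0/5]$ it changes $\mathcal E_d$ by $O(\epsilon^2)$. The equations in (a) now hold. So does (b), for a small interval $I$ on which $\beta=1$.

**Step 3: finitely many exponentials.** The linear map $d\mapsto(\mathcal E_d',\mathcal E_d'',\mathcal E_d''')(x_0)$ is continuous. It is onto $\mathbb R^3$, by the modifications of Step 2. Polynomials are dense in $C^2[0,1]$, so three profiles $e^{-k_iy}$ have linearly independent images.

For small $\theta>0$, we can write $d-\theta\sum_ie^{-k_iy}=e^{-y}q(e^{-y})$ with $q>0$. Approximate $\sqrt q$ in $C^2$ by a rational polynomial $r$, and approximate $x_0$ by a rational. Then solve the equations in (a) for the $\theta_i$.

As the approximations improve, the matrix stays nonsingular and each $\theta_i$ tends to $\theta$. Property (b) and the first inequality in (c) persist, since they are strict inequalities on compact sets. Finally, $\mathcal E_d(x)\to\int_0^\infty d>\mathcal E_d(x_0)$ as $x\to\infty$, which gives $x_3$. ∎

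We now connect this limit with the discrete model. For a positive integer $\tau$ put
$$\vartheta=1-\frac1{2\tau},\qquad \mu=\vartheta^2. \tag{12}$$
For an integer $k\ge1$, let $\mathcal E_{k,\tau}(x)=\tau^{-1}\hat S_{\tau x-1}(\mu^k)$. Formula (6), with $T=\tau x$ and $m=1-\lambda+\lambda\tau x$, defines this function for all $\operatorname{Re}x>0$. Write $\mathcal E_k$ and $\mathcal L_k$ for the functions belonging to the profile $e^{-ky}$.

**Lemma 4.** *(a) The norms $\|\mathcal E_{k,\tau}\|_{C^4(I)}$ are bounded uniformly in $k$ and $\tau$. Also $0\le\mathcal E_{k,\tau}(T/\tau)\le2$ for all integers $T\ge1$.*

*(b) For fixed $k$ and $\tau\to\infty$, we have $\mathcal E_{k,\tau}\to\mathcal E_k$ in $C^4(I)$. Moreover $\mathcal E_{k,\tau}(T/\tau)-\mathcal E_k(T/\tau)\to0$ uniformly over integers $1\le T\le\tau x_3$.*

*(c) For fixed $k$ and $x>0$, as $\tau\to\infty$ with $\tau x$ an integer, $\tau^{-1}\sum_j\mu^{kj}S^u_{\tau x-1}(j+1)\to\mathcal L_k(x)$.*

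*Proof.* Let $z=\mu^k$. Then $\tau(1-z)\ge1/2$, $|z^T|\le e^{-\operatorname{Re}x}$ and $|m|\ge\lambda\tau\operatorname{Re}x$. Also $|1-F(z)|\ge\lambda(1-e^{-\operatorname{Re}x})$. So the functions $\mathcal E_{k,\tau}$ are holomorphic and locally bounded on the half-plane, uniformly in $k$ and $\tau$. Cauchy's estimates give the first claim in (a), and $0\le S_t\le1$ gives the second.

With $w=e^{-kx}$, formula (6) gives
$$\mathcal E_{k,\tau}(x)\to\frac1k-\frac{\lambda_e(1-w)(1-e^{-x}w)}{k^2x\,(1-s(x)w)}.$$
Summing (11) with $D(y)=(ky-1+e^{-ky})/k^2$ shows that this limit is $\mathcal E_k(x)$. Vitali's theorem gives convergence in $C^4(I)$.

Next, $h_t(\mu^k)-(1-e^{-kx})/(kx)\to0$ uniformly for $x=T/\tau\le x_3$. For $x$ bounded away from zero this is a Riemann sum, and for small $x$ both terms are $1-O(kx)$. Apply this for $k$ and $k+1$ in (7), together with $(1-z)/(1-\mu z)\to k/(k+1)$. This completes (b). Part (c) follows from (4). ∎

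## Appendix C. Proof of Theorem 2

**(I)** Take the data of Lemma 3. Define $\mu$ by (12), with all $\tau x_i$ integers. The sequence
$$\mu^jr(\mu^j)^2+\sum_{i=1}^3\theta_i\mu^{k_ij} \tag{13}$$
is realizable. For the first term, take $B=\operatorname{diag}(\vartheta,\vartheta\mu,\dots,\vartheta\mu^{\deg r})$, let $v$ be the all-ones vector, and let $W$ be the row of coefficients of $r$. For the other terms, take the scalars $B=\vartheta^{k_i}$, $v=1$ and $W=\sqrt{\theta_i}$.

Apply Lemma 2 with $\epsilon=1$. By Lemma 4, as $\tau\to\infty$,
$$\frac{J_e(0)}\tau\to\mathcal E_d(0),\qquad \frac{J_e(\tau x_i-1)}\tau\to\mathcal E_d(x_i),\qquad \frac{J(\tau x_i-1)}\tau\to\mathcal L_d(x_i).$$
By Lemma 3 and the monotonicity of $J$, the thresholds $t=\tau x_0-1$ and $t'=\tau x_2-1$ work for large $\tau$.

**(II)** It suffices to find $t<t'$ and $n$ with $S_t(n)>\Gamma S_{t'}(n)$. Indeed, Lemma 2 with a nilpotent shift makes $c$ arbitrarily close to the indicator of ages at least $n$.

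Write $1/(1-g(z))=\sum_ju_jz^j$. Here $u_j$ is the probability of a transmission $j$ slots after a given one. For $n>t$, equation (5) gives
$$\lim_{p\to0}\frac{S_t(n)}p=\Omega_t(n):=\frac1m\sum_{i+j+l=n-1}H_iH_l\,u_j\mu^j.$$
Fix an integer $M\ge3$ with $(1-\lambda)^M<\mu^2$. For a large integer $\ell$, let
$$T=(2M-1)\ell,\qquad T'=t'+1=2M\ell,\qquad n=MT-1.$$
The term with $i=l=t$ has $j=(M-2)T$, so $\Omega_t(n)\ge\lambda^M\mu^{(M-2)T}/T$.

For the threshold $t'$, every nonzero term has $j\ge(M-\frac52)T'=(M-2)T-2\ell$. If $j\ge(M-2)T'$, then $u_j\mu^j\le\mu^{(M-2)T+\ell}$. Otherwise, reaching $j$ uses at most $M-3$ long gaps, and hence at least $M\ell$ short ones. At most $M-3$ of the first $M\ell$ gaps are then long, so $u_j\le(M\ell)^M(1-\lambda)^{M\ell-M}$.

The weights $H_iH_l/m$ for the threshold $t'$ sum to at most $T'$. Therefore
$$\frac{\Omega_{t'}(n)}{\Omega_t(n)}\le\frac{TT'}{\lambda^M}\max\big\{\mu^\ell,\ (M\ell)^M\mu^{-2\ell}(1-\lambda)^{M\ell-M}\big\}.$$
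The right side tends to zero as $\ell\to\infty$. Fix $\ell$ for which it is below $1/\Gamma$, and then take $p$ small. ∎

## Appendix D. Proof of Theorem 3

Let $Z=A\otimes A$. By (1) and (3),
$$J_e(t)=\operatorname{tr}\bar P+\operatorname{vec}(I)^\top\hat S_t(Z)\operatorname{vec}(\Delta).$$
The first block row of the $T$-th power of
$$\mathbf Z=\begin{pmatrix}Z&I&0\\0&I&I\\0&0&I\end{pmatrix}$$
is $\big(Z^{t+1},\ \sum_{j\le t}Z^j,\ \sum_{j\le t}(t-j)Z^j\big)$. These blocks determine $F(Z)$, $H(Z)$ and $N(Z)$.

Let $\nu$ be the dimension of $\mathbf Z$. Since $\rho(\mathbf Z)\le1$, Schur triangularization gives $\|\mathbf Z^k\|\le\nu(1+k\|\mathbf Z\|_F)^\nu$. For $k\le t_{\max}+1$ this is at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length. Repeated squaring uses $O(\log(T+1))$ products, each of which magnifies rounding errors by at most $2^{\mathrm{poly}}$.

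The eigenvalues of $I-F(Z)$ have modulus at least $1-F(1)\ge\lambda_e(1-\mu)$. By Cramer's rule, its inverse has norm at most $2^{\mathrm{poly}}$. So polynomially many bits suffice to compute $J_e(t)$ from (5) to within $\varepsilon/2$.

Accept $t$ if the computed value is at least $b-\varepsilon/2$. An accepted threshold has $J_e\ge b-\varepsilon$, and a rejected one has $J_e<b$. Bisect between $-1$, regarded as rejected, and $t_{\max}$. The output $t$ is accepted and $t-1$ is rejected. Theorem 1 then gives $t\le t^\star$, so $J(t)\le J(t^\star)$. ∎

## Appendix E. Proof of Theorem 4

We reduce from 3-SAT. The data $r,k_i,x_i$ of Lemma 3 are constants of the reduction. Suppose that the formula has at most $n$ variables and $M\le n$ clauses. We may assume that $n$ is large, and all asymptotics refer to $n\to\infty$.

Let $\tau=\tau_02^{n^2}$, where $\tau_0$ is a common denominator of the $x_i$. Define $\mu$ by (12), and put
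$$\sigma=\mu^n,\qquad \eta=n^{-2},\qquad T_0=\tau x_0.$$

**Step 1: encoding.** An integer $T$ sets the $i$-th variable to true if and only if the $i$-th prime divides $T$. Let $\chi_\alpha(T)\in\{0,1\}$ indicate that clause $\alpha$ is satisfied, and let $\chi=\sum_\alpha\chi_\alpha$. Each $\chi_\alpha$ has a period $\ell_\alpha\le n^6$. By the Chinese remainder theorem, every assignment occurs among any $n^{2n}=\tau^{o(1)}$ consecutive integers.

Put $e_\alpha(j)=\chi_\alpha(j)-2\chi_\alpha(j+1)+\chi_\alpha(j+2)$, and consider
$$\tilde d_j=\mu^jr(\mu^j)^2+\sum_{i=1}^3\tilde\theta_i\mu^{k_ij}+\eta\sigma^j\sum_\alpha\big(2+e_\alpha(j)\big). \tag{14}$$
For positive $\tilde\theta_i$ this sequence is realizable. The first terms are treated as in (13). For clause $\alpha$, take $B$ to be $\vartheta^n$ times the cyclic shift of length $\ell_\alpha$, and $v$ the first basis vector. Take $W$ diagonal with entries $\sqrt{\eta(2+e_\alpha(j))}$. The total dimension is $O(n^7)$, and $\sum_j\|B^j\|_F^2=O(n^7\tau)$.

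The eavesdropper's error for the sequence (14) is
$$\tilde J_e(t):=\sum_j\tilde d_jS_t(j+1)=\tau\tilde{\mathcal E}(T/\tau)+\eta\sum_\alpha\Xi_\alpha(T),$$
where
$$\Xi_\alpha(T)=\sum_je_\alpha(j)\sigma^jS_t(j+1).$$
Here $\tilde{\mathcal E}$ is the combination of the $\mathcal E_{k,\tau}$ given by the first two terms of (14), plus $2\eta M\mathcal E_{n,\tau}$.

**Step 2: the plateau.** Choose the $\tilde\theta_i$ so that the first three derivatives of $\tilde{\mathcal E}$ vanish at $x_0$. Since $\eta M\to0$, Lemmas 3 and 4 show that this is possible for large $n$, and that $\tilde\theta_i\to\theta_i>0$. They also give constants $c_1,c_2,c_3>0$ such that
$$-c_1(x-x_0)^4\le\tilde{\mathcal E}(x)-\tilde{\mathcal E}(x_0)\le-c_2(x-x_0)^4\qquad(x\in I), \tag{15}$$
$$\tilde{\mathcal E}(T/\tau)\le\tilde{\mathcal E}(x_0)-c_3\qquad(1\le T\le\tau x_2,\ T/\tau\notin I). \tag{16}$$

**Step 3: the clause terms.** Write $\chi_\alpha(j)=\sum_\omega\hat\chi_\omega\omega^j$, summed over the $\ell_\alpha$-th roots of unity, with $|\hat\chi_\omega|\le1$. Then
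$$\Xi_\alpha(T)=\sum_{\omega\ne1}(1-\omega)^2\hat\chi_\omega\hat S_t(\omega\sigma).$$
We have $|G_t|\le1$ on the unit disc and $|1-\omega\sigma|\ge\sqrt\sigma\,|1-\omega|$. So (6) gives
$$|\Xi_\alpha(T)|=O(n^6)\quad\text{for all }T\ge1. \tag{17}$$

Now suppose that $|T-T_0|\le\tau^{4/5}$. Put $z=\omega\sigma$, $w=z^T$ and $u=\mu^T$. The function $Y$ in (6) is
$$Y=\frac{\lambda_e(\gamma_1-\lambda w)(\gamma_2-\lambda uw)}{p(\gamma_1-\lambda w)+\lambda_e(\gamma_2-\lambda uw)},$$
where $\gamma_1=1-(1-\lambda)z$ and $\gamma_2=1-(1-\lambda)\mu z$.

Regard $w$ as a free variable. The denominator has modulus at least $\lambda(1-|w|)$, so $Y$ is analytic and uniformly bounded for $|w|\le1/2$. Since $\gamma_2=\gamma_1+O(1/\tau)$, expansion at $w=0$ gives
$$Y=Y_0-\big(\lambda\lambda_e(\lambda_e+pu)+O(1/\tau)\big)w+O(|w|^2),$$
where $Y_0=O(1)$ does not depend on $T$.

In this range of $T$, the value of $1/m$ varies by $O(\tau^{-6/5})$, and
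$$m=\lambda\tau x_0\big(1+O(\tau^{-1/5})\big),\qquad u=e^{-x_0}+O(\tau^{-1/5}),$$
$$w=\omega^Te^{-nx_0}\big(1+O(n\tau^{-1/5})\big),\qquad \frac{(1-\omega)^2}{(1-z)^2}=1+O(n^7/\tau).$$

Set $\kappa=a_1(x_0)e^{-nx_0}/\tau=\tau^{-1-o(1)}$. Substitute these estimates into (6) and sum over the at most $n^6$ roots. The linear terms give $\kappa\sum_{\omega\ne1}\hat\chi_\omega\omega^T$, which is $\kappa\chi_\alpha(T)$ up to a constant. Apart from terms independent of $T$, the remainder is
$$O\big(n^6\tau^{-6/5}+\kappa n^{13}\tau^{-1/5}+\kappa n^6e^{-nx_0}\big)=o(\kappa/n).$$
Summing over the clauses gives, uniformly for $|T-T_0|\le\tau^{4/5}$,
$$\sum_\alpha\big(\Xi_\alpha(T)-\Xi_\alpha(T_0)\big)=\kappa\big(\chi(T)-\chi(T_0)+o(1)\big). \tag{18}$$

**Step 4: the instance.** Choose a rational $b$ within $\eta\kappa/20$ of
$$\tilde J_e(T_0-1)+\eta\kappa\big(M-\chi(T_0)-\tfrac12\big).$$
Choose a rational $\varepsilon\in[\eta\kappa/20,\eta\kappa/10]$, and let $t_{\max}=\tau x_3-1$. Round the entries of $W$ and apply Lemma 2. This gives a rational stable plant whose error function is uniformly within $\eta\kappa/20$ of the partial sums of (14). In particular, $|J_e-\tilde J_e|\le\eta\kappa/20$.

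The construction takes polynomial time. The $\tilde\theta_i$ solve a $3\times3$ system whose matrix tends to a fixed nonsingular matrix. By (6), the entries of this system and the number $\tilde J_e(T_0-1)$ are explicit elementary expressions. Only polynomially many bits are needed, because $\log\tau=O(n^2)$.

By Lemma 4, $b/\tau\to\mathcal E_d(x_0)$ and $J_e(t_{\max})/\tau\to\mathcal E_d(x_3)$. So $t_{\max}$ is feasible, by Lemma 3(c).

Put $t_i=\tau x_i-1$ for $i=1,2$. The last term of (14) has total mass $O(\tau/n)$, so $J(t_i)/\tau\to\mathcal L_d(x_i)$. Hence
$$J(t_2)>\Gamma J(t_1). \tag{19}$$

**Step 5: correctness.** Suppose that the formula is satisfiable. Some $T$ with $|T-T_0|\le n^{2n}$ has $\chi(T)=M$. By (15), moving from $T_0$ to $T$ lowers $\tau\tilde{\mathcal E}$ by at most $\tau^{-3+o(1)}=o(\eta\kappa)$. By (18), $J_e(T-1)\ge b$. Thus $t^\star\le t_1$, and by (19) every valid answer to Problem 2 satisfies $t<t_2$.

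Suppose that the formula is unsatisfiable, and let $1\le T\le\tau x_2$. If $|T-T_0|\le\tau^{4/5}$, then (15), (18) and $\chi(T)\le M-1$ give
$$J_e(T-1)\le b-\eta\kappa\big(\tfrac25-o(1)\big)<b-\varepsilon.$$
Otherwise, (15) and (16) show that $\tau\tilde{\mathcal E}(T/\tau)$ lies below $\tau\tilde{\mathcal E}(x_0)$ by at least a constant multiple of $\tau^{1/5}$. By (17) this outweighs the clause terms, so again $J_e(T-1)<b-\varepsilon$. Every valid answer therefore satisfies $t>t_2$.

Comparing the answer with $t_2$ decides satisfiability. ∎

## References

[1] J. Lu, A. S. Leong and D. E. Quevedo. An event-triggered transmission scheduling strategy for remote state estimation in the presence of an eavesdropper. arXiv:1910.03759, 2019.

[2] A. Tsiamis, K. Gatsis and G. J. Pappas. State estimation with secrecy against eavesdroppers. arXiv:1612.04942, 2016.

[3] A. S. Leong, D. E. Quevedo, D. Dolz and S. Dey. Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper. *IEEE Transactions on Automatic Control* 64(9), 2019.

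[4] A. Tsiamis, K. Gatsis and G. J. Pappas. An information matrix approach for state secrecy. arXiv:1809.07312, 2018.

[5] J. M. Kennedy, J. J. Ford, D. E. Quevedo and F. Dressler. Innovation-based remote state estimation secrecy with no acknowledgments. arXiv:2212.08234, 2022.

[6] E. N. Gilbert. Capacity of a burst-noise channel. *Bell System Technical Journal* 39, 1253–1265, 1960.

[7] A. S. Leong, D. E. Quevedo and S. Dey. State estimation over Markovian packet dropping links in the presence of an eavesdropper. *IEEE Conference on Decision and Control*, 2017.

[8] A. Impicciatore, A. Tsiamis, Y. Zacchia Lun, A. D'Innocenzo and G. J. Pappas. Secure state estimation over Markov wireless communication channels. *IEEE Conference on Decision and Control*, 2022.

[9] K. Mitsuhashi and H. Sasahara. Monotonicity in sensor scheduling for remote state estimation over hidden Markov channels. arXiv:2612.40096.

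[10] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *ACM Symposium on Theory of Computing*, 1–9, 1973.

[11] V. D. Blondel and N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra and its Applications* 351–352, 91–98, 2002.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Chapter XIII. Wiley, 1968.
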